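\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Direct Proof of Optimistic Rates\\ for Square-Root Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform convergence theorem of Zhou, Dai, Koehler and Srebro for square-root Lipschitz losses and Gaussian data, with its sharp constant and its extension to single-index networks. The square root of the training error is a Lipschitz function of the vector of predictions, and a single Gaussian interpolation, whose sign is given by Cauchy--Schwarz, controls any family of such functions. The proof uses no minimax theorem, Lagrangian duality, Moreau envelope or truncation of domains. Its outside inputs are Gaussian integration by parts and the classical VC inequality.
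\end{abstract}

\section{Introduction}

A predictor can fit noisy labels exactly and still have nearly optimal test error \citep{bllt}. For Gaussian features, this can be explained by an ``optimistic rate'': uniformly over predictors, the square root of the test error exceeds that of the training error by little more than a Rademacher complexity \citep{kzss,z21}. The explanation needs the coefficient of the complexity term to be exactly right, since any larger coefficient would fail to give consistency.

\citet{z23}, building on \citet{z22}, proved such a bound for every loss whose square root is Lipschitz. They use a vector of Lagrange multipliers to write the generalization gap as a max-min problem. They truncate it twice, apply a variant of the Gaussian Minimax Theorem (GMT), and remove the truncations. A second multiplier turns the resulting auxiliary problem into a sum of Moreau envelopes. They then characterize square-root Lipschitz losses by an inequality for these envelopes, and the square roots appear when the second multiplier is optimized.

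In this paper, we take the square root at the start, and all of these steps disappear. By the triangle inequality, the root training error is a Lipschitz function of the $n$ predictions. Lipschitz functions, convex or not, can be inserted directly into the interpolation proof of Slepian's lemma. The resulting comparison (Lemma~\ref{lem:compare}) has no inner optimization, and we prove it from scratch in about half a page. The theorem follows from it by a union bound over two events. The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}.

\section{Related Work}

\paragraph{Optimistic rates.}
Bounds that improve with the training error go back to \citet{vapnik}, and \citet{sst} obtained them for smooth losses up to logarithmic factors. The sharp Gaussian bounds of \citet{kzss} and \citet{z21} apply GMT to the square loss, for which the root training error is a Euclidean norm. From \citet{z22} we take the splitting of the features into a part that determines the label and an independent part, and the use of VC theory on a $(k+1)$-dimensional surrogate. That paper also studies square-root Lipschitz functions in its analysis of benign overfitting. Theorems~\ref{thm:main} and~\ref{thm:general} below are Theorems~1 and~6 of \citet{z23}, whose proof is the only earlier one we know.

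\paragraph{Gaussian comparison.}
Proving the inequalities of \citet{slepian} and \citet{gordon85} by interpolation is classical \citep{kahane}; see \citet{bosch} for a recent two-level version. The closest precedent for Lemma~\ref{lem:compare} is Theorem~2 of \citet{khaoulani}, which compares expected suprema of Lipschitz functions of Gaussian vectors, also by interpolating with one extra coordinate per vector. Our lemma is a tail-probability counterpart of that result for the vectors $Zv$. To obtain tails we use the variance-matching scalar of \citet{gordon88}, and remove it at the cost of a factor two as in \citet{toh}. The lemma could also be extracted from GMT, so we do not claim it as a new inequality. Our contribution is to notice that this simple comparison already gives the optimistic rate.

\paragraph{Lipschitz functions of projections.}
\citet{mz} use Gordon's inequality to find the asymptotic Wasserstein radius of the one-dimensional projections of an isotropic Gaussian sample. The geometric picture is the same as ours: every projection is a small Euclidean perturbation of a typical one.

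\section{Problem Formulation}

Let $(x_i,y_i)_{i\le n}$ be independent copies of a pair $(x,y)\in\R^d\times\cY$. For a loss $f:\R\times\cY\to\R_{\ge0}$, the training and test errors of an affine predictor are
\[
\hat L_f(w,b)=\frac1n\sum_{i=1}^n f(\langle w,x_i\rangle+b,y_i),
\qquad
L_f(w,b)=\E f(\langle w,x\rangle+b,y).
\]
The data follow a Gaussian multi-index model:
\begin{enumerate}[label=(\Alph*)]
\item\label{A} $x\sim\cN(\mu,\Sigma)$.
\item\label{B} $y=g(\eta,\xi)$, where $\eta=W^Tx$ for some $W\in\R^{d\times k}$, the noise $\xi$ is independent of $x$, and the link $g$ is arbitrary.
\end{enumerate}
We put $Q=I-W(W^T\Sigma W)^{-1}W^T\Sigma$. Only $W^T\Sigma W$ needs to be invertible, and $\Sigma$ may be singular. Throughout, $\|\cdot\|$ is the Euclidean norm.

\section{Optimistic Rate}

Two further assumptions control the low-dimensional part of the problem.
\begin{enumerate}[label=(\Alph*),start=3]
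\item\label{C} For all $(w,b)$, we have $\E[f(\langle w,x\rangle+b,y)^4]^{1/4}\le\tau L_f(w,b)<\infty$.
\item\label{D} The functions $(\tilde x,y)\mapsto\bone\{f(\langle a,\tilde x\rangle+b,y)>t\}$ on $\R^{k+1}\times\cY$, with $a\in\R^{k+1}$ and $b,t\in\R$, form a class of VC dimension at most $h$, where $1\le h\le n$.
\end{enumerate}
The display of \ref{D} in \citet{z23} omits the intercept $b$. Their proof applies the assumption to the class with the intercept (last paragraph of their Appendix~C), and \citet{z22} state it that way. This reading is forced: Appendix~\ref{app:intercept} shows that the theorem is false otherwise.

For $\delta\in(0,1)$, set
\begin{equation}\label{eq:eps}
\epsilon=4\tau\sqrt{\frac{h\log(2en/h)+\log(16/\delta)}{n}}.
\end{equation}
This is an explicit form of the rate $O\big(\tau\sqrt{(h\log(n/h)+\log(1/\delta))/n}\big)$ in the original statement.

\begin{theorem}[\citealp{z23}]\label{thm:main}
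Suppose \ref{A}--\ref{D} hold and $\sqrt{f(\cdot,y)}$ is $\sqrt H$-Lipschitz for every $y$. Fix $\delta\in(0,1)$ and a continuous $C_\delta:\R^d\to[0,\infty]$ with
\[
\Pr_{x\sim\cN(0,\Sigma)}\big(\langle w,Q^Tx\rangle\le C_\delta(w)\text{ for all }w\in\R^d\big)\ge1-\delta/4 .
\]
Then, with probability at least $1-\delta$, every $(w,b)\in\R^d\times\R$ satisfies
\begin{equation}\label{eq:main}
(1-\epsilon)L_f(w,b)\le\left(\sqrt{\hat L_f(w,b)}+\sqrt{\frac{H\,C_\delta(w)^2}{n}}\right)^2 .
\end{equation}
\end{theorem}

The proof accounts for each term. Given the $(\eta_i,y_i)$, the root training error is a $\sqrt{H/n}$-Lipschitz function of $Zv$, where $Z$ is a standard Gaussian matrix and $v=\Sigma^{1/2}Qw$. Lemma~\ref{lem:compare} replaces $Zv$ by $\|v\|G$, with one Gaussian vector $G$ shared by all predictors. The price is the Lipschitz constant times a Gaussian linear form in $v$, which gives the term $\sqrt{H/n}\,C_\delta(w)$. What remains is a learning problem in dimension $k+1$, which gives the factor $1-\epsilon$.

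\section{Single-Index Neural Networks}

The argument is unchanged if the loss depends on the parameter. This covers networks $x\mapsto\sum_j a_j\sigma(\langle w,x\rangle-b_j)$, whose outer weights and biases can be absorbed into the loss. Take any set $\Theta$, a map $w:\Theta\to\R^d$ and a loss $f:\R\times\cY\times\Theta\to\R_{\ge0}$. Let $\hat L(\theta)$ and $L(\theta)$ be the sample mean and the expectation of $f(\langle w(\theta),x\rangle,y,\theta)$. The assumptions become:
\begin{enumerate}[label=(\Alph*),start=5]
\item\label{E} For all $\theta$, we have $\E[f(\langle w(\theta),x\rangle,y,\theta)^4]^{1/4}\le\tau L(\theta)<\infty$.
\item\label{F} The functions $(\tilde x,y)\mapsto\bone\{f(\langle a,\tilde x\rangle+b,y,\theta)>t\}$ on $\R^{k+1}\times\cY$, indexed by $(a,b,t,\theta)$, form a class of VC dimension at most $h$, where $1\le h\le n$.
\end{enumerate}

\begin{theorem}[\citealp{z23}]\label{thm:general}
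Suppose \ref{A}, \ref{B}, \ref{E} and \ref{F} hold and $\sqrt{f(\cdot,y,\theta)}$ is $\sqrt{H_\theta}$-Lipschitz for every $y$ and $\theta$. Fix $\delta\in(0,1)$ and $C_\delta:\R^d\to[0,\infty]$ with
\begin{equation}\label{eq:C}
\Pr_{x\sim\cN(0,\Sigma)}\big(\langle w(\theta),Q^Tx\rangle\le C_\delta(w(\theta))\text{ for all }\theta\in\Theta\big)\ge1-\delta/4 .
\end{equation}
Then, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:general}
(1-\epsilon)L(\theta)\le\left(\sqrt{\hat L(\theta)}+\sqrt{\frac{H_\theta\,C_\delta(w(\theta))^2}{n}}\right)^2 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is the case $\theta=(w,b)$ with loss $f(\hat y+b,y)$. The original version of Theorem~\ref{thm:general} also asks that $w(\theta)$, $H_\theta$ and $C_\delta$ be continuous, which our proof does not use. As usual in VC theory, events quantified over $\Theta$ are taken to be measurable. For Theorem~\ref{thm:main} no such convention is needed: both sides of \eqref{eq:main} are continuous, so the proof can be run on rational $(w,b)$.

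\section{Conclusion}

The optimistic rate for square-root Lipschitz losses follows from the triangle inequality, one Gaussian interpolation and a low-dimensional VC bound. The square root matters only because it makes the training error a Lipschitz function of the predictions. If instead $f\ge0$ is itself $M$-Lipschitz, the training error is $M/\sqrt n$-Lipschitz in the predictions. The same proof without the square roots then gives $(1-\epsilon)L\le\hat L+MC_\delta/\sqrt n$, the companion bound in Appendix~C of \citet{z23}.

\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:prelim} proves two lemmas, and Appendix~\ref{app:proof} combines them to prove Theorem~\ref{thm:general}, and hence Theorem~\ref{thm:main}. Appendix~\ref{app:intercept} is not part of the proof. It only justifies our reading of assumption~\ref{D}.

\section{Preliminaries}\label{app:prelim}

\subsection{Gaussian Comparison for Lipschitz Functions}

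\begin{lemma}\label{lem:compare}
Let $Z\in\R^{n\times d}$, $G\in\R^n$ and $\zeta\in\R^d$ have independent $\cN(0,1)$ entries. For each $\theta$ in a set $\Theta$, let $v_\theta\in\R^d$ and let $\phi_\theta:\R^n\to\R$ be $K_\theta$-Lipschitz. Then
\[
\Pr\big(\exists\theta:\ \phi_\theta(Zv_\theta)>0\big)
\le
2\Pr\big(\exists\theta:\ \phi_\theta(\|v_\theta\|G)+K_\theta\langle v_\theta,\zeta\rangle>0\big).
\]
\end{lemma}

\begin{proof}
Each event is a union of open subsets of a Euclidean space, hence a union of countably many of them. So we may take $\Theta=\{1,\dots,N\}$. With a further independent $\gamma\sim\cN(0,1)$, define vectors in $\R^n\times\R$ by
\[
U_i=(Zv_i,\ \|v_i\|\gamma),\qquad V_i=(\|v_i\|G,\ \langle v_i,\zeta\rangle).
\]
The families $U=(U_i)$ and $V=(V_i)$ are independent centered Gaussian vectors. The matrix $\Delta=\Cov U-\Cov V$ has blocks
\[
\Delta_{ij}=c_{ij}\begin{pmatrix}-I_n&0\\0&1\end{pmatrix},
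\qquad c_{ij}=\|v_i\|\|v_j\|-\langle v_i,v_j\rangle\ge0,\qquad c_{ii}=0 .
\]
Let $\chi:\R\to[0,1]$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\rho,\infty)$ for some $\rho>0$. Put
\[
F\big((u_i,s_i)_{i\le N}\big)=\prod_{i=1}^N\chi\big(\phi_i(u_i)+K_is_i\big).
\]
We claim that $\E F(U)\ge\E F(V)$. Mollification approximates $\phi_i$ uniformly and keeps it $K_i$-Lipschitz, so for this claim we may assume that each $\phi_i$ is smooth with bounded second derivatives. Along $X_t=\sqrt t\,U+\sqrt{1-t}\,V$ with $0<t<1$, Gaussian integration by parts gives
\[
\frac{d}{dt}\E F(X_t)
=\frac12\E\Big\langle\nabla F(X_t),\frac U{\sqrt t}-\frac V{\sqrt{1-t}}\Big\rangle
=\frac12\E\big\langle\Delta,\nabla^2F(X_t)\big\rangle .
\]
The diagonal blocks of $\Delta$ vanish, so no factor of $F$ is differentiated twice. Writing $\chi_i$ and $\chi_i'$ for the values of $\chi$ and $\chi'$ at $\phi_i(u_i)+K_is_i$, we get
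\[
\langle\Delta,\nabla^2F\rangle
=\sum_{i\ne j}c_{ij}\,\Big(K_iK_j-\big\langle\nabla\phi_i(u_i),\nabla\phi_j(u_j)\big\rangle\Big)\,\chi_i'\chi_j'\prod_{l\ne i,j}\chi_l\ \ge\ 0,
\]
because $\|\nabla\phi_i\|\le K_i$ and $\chi'\le0$. This proves the claim. Letting $\rho\to0$ and taking complements,
\[
\Pr\big(\exists i:\ \phi_i(Zv_i)+K_i\|v_i\|\gamma>0\big)
\le
\Pr\big(\exists i:\ \phi_i(\|v_i\|G)+K_i\langle v_i,\zeta\rangle>0\big).
\]
Restricting to $\gamma\ge0$ shows that the left side is at least $\frac12\Pr(\exists i:\phi_i(Zv_i)>0)$.
\end{proof}

\subsection{VC Theory}

Let $P_n$ be the empirical measure of $n$ independent draws from $P$. We use the relative deviation inequality of Vapnik and Chervonenkis (\citealp{ast}; \citealp[Theorem~5.1]{bbl}), combined with Sauer's lemma. It states that for a class of sets of VC dimension at most $h$, where $1\le h\le n$, with probability at least $1-\beta$ every set $A$ in the class satisfies
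\begin{equation}\label{eq:vc}
P(A)-P_n(A)\le2\sqrt{P(A)\,\frac{h\log(2en/h)+\log(4/\beta)}{n}}.
\end{equation}
The following consequence is due to \citet[Chapter~7]{vapnik}, up to constants.

\begin{lemma}\label{lem:vc}
Let $\ell_\theta\ge0$ be functions with $(P\ell_\theta^4)^{1/4}\le\tau P\ell_\theta<\infty$, and suppose the sets $\{\ell_\theta>t\}$, indexed by $(\theta,t)$, have VC dimension at most $h$, where $1\le h\le n$. With $\epsilon$ as in \eqref{eq:eps}, with probability at least $1-\delta/4$ we have $P_n\ell_\theta\ge(1-\epsilon)P\ell_\theta$ for all $\theta$.
\end{lemma}

\begin{proof}
Put $m=\tau P\ell_\theta$, so that $P(\ell_\theta>t)\le m^4/t^4$ by Markov's inequality. Integrating \eqref{eq:vc} with $\beta=\delta/4$ over the level sets,
\[
P\ell_\theta-P_n\ell_\theta
\le\frac{\epsilon}{2\tau}\int_0^\infty\sqrt{P(\ell_\theta>t)}\,dt
\le\frac{\epsilon}{2\tau}\int_0^\infty\min\Big\{1,\frac{m^2}{t^2}\Big\}\,dt
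=\epsilon\,P\ell_\theta. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:proof}

We may assume $\epsilon<1$, and discard every $\theta$ for which the right side of \eqref{eq:general} is infinite.

Write $x=\bar x+Q^T(x-\mu)$, where $\bar x=\mu+\Sigma W(W^T\Sigma W)^{-1}(\eta-W^T\mu)$ is an affine function of $\eta$. Since $Q^T\Sigma W=0$, the Gaussian vector $Q^T(x-\mu)$ is independent of $(\eta,\xi)$, and hence of $(\eta,y)$. We can therefore generate the sample as $x_i=\bar x_i+Q^T\Sigma^{1/2}z_i$, where the $z_i$ are the rows of $Z$, and $Z,G,\zeta$ are as in Lemma~\ref{lem:compare} and independent of $(\eta_i,y_i)_{i\le n}$. For $u\in\R^n$, define
\[
R_\theta(u)=\Big(\frac1n\sum_{i=1}^nf\big(\langle w(\theta),\bar x_i\rangle+u_i,\,y_i,\,\theta\big)\Big)^{1/2},
\qquad v_\theta=\Sigma^{1/2}Qw(\theta),
\qquad K_\theta=\sqrt{H_\theta/n}.
\]
Then $R_\theta(Zv_\theta)^2=\hat L(\theta)$. Also, $\sqrt n\,R_\theta(u)$ is the Euclidean norm of a vector whose $i$th entry is a $\sqrt{H_\theta}$-Lipschitz function of $u_i$. So $R_\theta$ is $K_\theta$-Lipschitz by the triangle inequality.

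Each of the following events has probability at least $1-\delta/4$:
\begin{enumerate}[label=(\roman*)]
\item $\langle v_\theta,\zeta\rangle\le C_\delta(w(\theta))$ for all $\theta$;
\item $R_\theta(\|v_\theta\|G)^2\ge(1-\epsilon)L(\theta)$ for all $\theta$.
\end{enumerate}
Indeed, (i) is \eqref{eq:C} with $x=\Sigma^{1/2}\zeta$. The left side of (ii) is the sample mean of
\[
f\big(\langle w(\theta),\bar x_i\rangle+\|v_\theta\|G_i,\,y_i,\,\theta\big)
\]
over the i.i.d.\ triples $(\eta_i,G_i,y_i)$. Each term has the law of $f(\langle w(\theta),x\rangle,y,\theta)$, and its first argument is affine in $(\eta_i,G_i)\in\R^{k+1}$. So Lemma~\ref{lem:vc} applies, by \ref{E} and \ref{F}.

Now consider the $K_\theta$-Lipschitz functions
\[
\phi_\theta(u)=\sqrt{(1-\epsilon)L(\theta)}-R_\theta(u)-K_\theta C_\delta(w(\theta)).
\]
The bound \eqref{eq:general} fails at $\theta$ exactly when $\phi_\theta(Zv_\theta)>0$. When (i) and (ii) both hold, we have $\phi_\theta(\|v_\theta\|G)+K_\theta\langle v_\theta,\zeta\rangle\le0$ for all $\theta$. Applying Lemma~\ref{lem:compare} conditionally on $(\eta_i,y_i)_{i\le n}$ and averaging, we conclude that
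\[
\Pr\big(\text{\eqref{eq:general} fails for some }\theta\big)\le2\Big(\frac\delta4+\frac\delta4\Big)=\delta. \tag*{$\square$}
\]

\section{Counterexample without the Intercept}\label{app:intercept}

If \ref{D} were imposed only for $b=0$, Theorem~\ref{thm:main} would apply to the following instances with $\epsilon\to0$, and its conclusion would be false.

\begin{proposition}
There are instances with $k=1$, $d=2$, $\delta=1/2$, bounded $\tau$ and $H$, and $n\to\infty$, that satisfy every hypothesis of Theorem~\ref{thm:main} other than \ref{D} and have the following properties. The subclass of \ref{D} with $b=0$ has VC dimension $o(n)$. With probability tending to one, the right side of \eqref{eq:main} is at most $(9/16+o(1))L_f(w,b)$ for some $(w,b)$ with $L_f(w,b)>0$.
\end{proposition}

\begin{proof}
\emph{Construction.} For an integer $q\to\infty$, let $n=q^7$, $M=q^6$, $\mu=0$, $\Sigma=\diag(q^{10},q^6)$ and $W=e_1$. Let $y$ be $\eta$ clipped to $\cY=[-M,M]$. We can take $C_\delta(w)=2q^3|w_2|$.

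List the subsets of $\mathbb Z^2\cap[-M,M]^2$ as $S_1,\dots,S_J$, and put $\lambda_j=j/(JM^2)$. The $\lambda_j$ are distinct, so there is $c=c(q)\in(0,1)$ such that each $a\in\R^2$ satisfies $|a_1+\lambda_ja_2|<c\|a\|$ for at most one $j$. Let $s_1=M^3$ and $s_{j+1}=2Ms_j^2/c$. Define $f=\min_jf_j$, where
\[
f_j(u,y)=(1+|u|)\big(1+\min\{1,\dist_\infty(p_j(u,y),S_j)\}\big)^2,
\qquad
p_j(u,y)=\Big(y,\ \frac u{s_j}-s_j(1+\lambda_jy)\Big).
\]
We have $f_j=4(1+|u|)$ outside a range $u=(1+o(1))s_j^2$, and these ranges are disjoint. Differentiating in $u$ shows that each $\sqrt{f_j}$, and so $\sqrt f$, is $3$-Lipschitz. Since $1+|u|\le f\le4(1+|u|)$, the equivalence of Gaussian moments gives \ref{C} with an absolute constant.

\emph{Failure of the bound.} With probability tending to one, the sample lies in $[-M,M]^2$. Choose $j$ so that $S_j$ is the sample rounded to the nearest lattice points, and take $w=(\lambda_js_j^2,s_j)$ and $b=s_j^2$. For $x\in[-M,M]^2$, the prediction $u=\langle w,x\rangle+b$ is $(1+o(1))s_j^2$ and satisfies $p_j(u,y)=x$. Thus $\hat L_f\le(9/4+o(1))s_j^2$. A fresh $x$ is within distance $1$ of $S_j$ with probability $O(n/q^8)=o(1)$, so $L_f\ge(4-o(1))s_j^2$. Finally, $C_\delta(w)/\sqrt n=o(s_j)$.

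\emph{VC dimension.} Fix any $N$ points $(x_i,y_i)\in\R^2\times\cY$. We count the labelings $\bone\{f(\langle w,x_i\rangle,y_i)>t\}$. The set $\{f_j>t\}$ is contained in $\{4(1+|u|)>t\}$, with equality unless $s_j^2/2\le t\le5s_j^2$. So for each $t$ we can replace $f$ by a single $f_j$. We can also replace $S_j$ by the subset $S$ of its points within $\ell_\infty$ distance $1$ of some $(y_i,r_i):=p_j(\langle w,x_i\rangle,y_i)$.

For any fixed set in the role of $S_j$, the labeling is determined by the signs of $O(NM^2)$ polynomials of bounded degree in the five real variables $(w,t,s_j,\lambda_j)$. Any $m$ such polynomials have $O(m^5)$ sign patterns \citep{warren,pr}, so each set accounts for $(NM)^{O(1)}$ labelings. We show below that, apart from at most $2N^3$ values of $j$, we have $|S|=O(M)$ for every $w$. The number of labelings is then at most $(2N^3+M^{O(M)})(NM)^{O(1)}$, so the VC dimension is $O(M\log M)=o(n)$.

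For each triple of indices, fix a unit vector $\alpha\in\R^3$ with $\sum\alpha_ix_i=0$, and let $a=(\sum\alpha_i,\sum\alpha_iy_i)$. For every $w$,
\[
\textstyle\sum\alpha_ir_i=-s_j(a_1+\lambda_ja_2).
\]
Exclude $j$ if $|a_1+\lambda_ja_2|<c\|a\|$ or if $s_j^{-2}<\|a\|\le2M/(cs_j)$. Each triple excludes at most two values. For any remaining $j$, consider a triple with all $|r_i|\le M+1$. The display gives $cs_j\|a\|\le2M$, hence $\|a\|\le s_j^{-2}$, and then $|\sum\alpha_ir_i|\le2/s_j$. The matrix with rows $(1,y_i,r_i)$ therefore has least singular value $O(1/s_j)$ and determinant $O(M^2/s_j)=o(1)$.

So any three of the points $(y_i,r_i)$ with $|r_i|\le M+1$ span a triangle of area at most $1/2$. Such points all lie within distance $1$ of the line through the two farthest apart. Thus $S$ lies within distance $3$ of a line, and $|S|=O(M)$.
\end{proof}

\end{document}
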